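\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The filtering equations beyond finite energy:\\ the critical gain for a scalar Brownian signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The change-of-measure derivation of the filtering equations presupposes that the observed function of the signal has almost surely finite energy. We determine how far this can be abandoned when the signal is a stationary Brownian motion on the circle, independent of the observation noise, and the sensor $h$ is any distribution in $H^{-1}$. Let $\lambda_c$ be the supremum of the gains $\lambda$ for which the two-particle operator $-\frac12\Delta-\lambda^2h(x)\cdot h(y)$ is bounded below. For $\lambda<\lambda_c$, the law of the observation is equivalent to Wiener measure and the filtering equations hold. For $\lambda>\lambda_c$, that law is not absolutely continuous, and an average of the local times of the signal is observed without error. For the integrable sensor $h(x)=|x|^{-1}(\log(1/|x|))^{-3/2}$, the Kushner--Stratonovich equation holds if and only if $\lambda\le\sqrt\pi/8$. At larger gains the filter jumps.
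\end{abstract}

\section{Introduction}

In nonlinear filtering one tracks a hidden Markov process $X$, the signal, from a noisy record
\begin{equation}\label{obs}
Y_t=\lambda\int_0^th(X_s)\,ds+W_t .
\end{equation}
We call $h$ the sensor and $\lambda>0$ the gain. The conditional law of $X_t$ given the record is expected to solve the Kushner--Stratonovich equation, and an unnormalised version of it to solve the Zakai equation \cite{zakai}. We begin by recalling the hypotheses under which this is known.

The two classical derivations are the change of measure of Kallianpur and Striebel \cite{ks} and the innovations method of Fujisaki, Kallianpur and Kunita \cite{fkk}; both are presented in \cite{bc}. Cass, Clark and Crisan \cite{ccc} examined the scope of the first method. Using a $Z\log Z$ identity for the Girsanov density, they showed that it applies to general Markov signals whose energy has finite mean under both the original and the transformed measure. Further results for jumps and unbounded coefficients can be found in \cite{gg,szy,xxy}. As far as we know, all of this work retains the requirement
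\begin{equation}\label{energy}
\int_0^t|h(X_s)|^2\,ds<\infty\quad\text{a.s.},
\end{equation}
without which the Girsanov density cannot be written down. For a Brownian motion on the circle, \eqref{energy} says that $h\in L^2$.

The Zakai equation asks for less. It needs a reference measure only on the observation filtration, that is, equivalence of the law of $Y$ with Wiener measure. Condition \eqref{energy} implies absolute continuity \cite{kz}, but the Gaussian theory shows that it is not necessary \cite{shepp,cheridito}. For a non-Gaussian signal independent of the noise, absolute continuity amounts to the existence of a subcritical Gaussian multiplicative chaos, as shown by Shamov \cite{shamov}. A finite second moment of the likelihood ratio is sufficient for this. In general it is not necessary: for log-correlated fields it misses the true threshold by a factor $\sqrt2$ \cite{kahane}. See \cite[Section 1.5]{shamov} for the history of the search for a general criterion.

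The closest results come from statistical mechanics. When $h$ is a Dirac mass and $X$ is Brownian, the likelihood ratio is formally the partition function of a disordered pinning model at marginality. For the discrete model, Giacomin, Lacoin and Toninelli \cite{glt1,glt2} proved relevance of the disorder by means of multilinear statistics of the noise. Berger and Lacoin \cite{bl} obtained the sharp constant by letting the degree of the statistic grow. Caravenna, Sun and Zygouras \cite{csz} showed that the transition in the weak-coupling limit occurs where the second moment diverges. These works concern a single defect and rely on its renewal structure.

In this paper we find the exact threshold for every sensor, when $X$ is a stationary Brownian motion on the circle and is independent of $W$. The sensor may be signed and vector-valued, and may be any distribution in $H^{-1}$, a class for which the integral in \eqref{obs} still has a meaning. Let $\lambda_c$ be the supremum of the gains for which the quadratic form of
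\[
-\tfrac12\big(\partial_x^2+\partial_y^2\big)-\lambda^2\,h(x)\cdot h(y)
\]
is bounded below. We prove the following.
\begin{itemize}
\item If the form is bounded below, and in particular if $\lambda<\lambda_c$, the reference measure exists and both filtering equations hold (Theorems \ref{below} and \ref{equations}).
\item If $\lambda>\lambda_c$, there is no reference measure, and a non-zero average of the local times of $X$ is a function of the observations (Theorem \ref{above}).
\item The threshold can be positive and finite. For the integrable sensor $h(x)=|x|^{-1}(\log(1/|x|))^{-3/2}$, the Kushner--Stratonovich equation holds exactly when $\lambda\le\sqrt\pi/8$ (Corollary \ref{transition}).
\end{itemize}
The criterion for a reference measure extends to nondegenerate diffusions on the line, for locally integrable sensors whose singularities lie in a compact set (Corollary \ref{line}).

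The main work is in the second statement. We borrow from \cite{glt2,bl} the idea of testing with a single Wiener chaos of high order. The new ingredient is a spectral argument that replaces renewal theory. By Nash's inequality in the plane, any instability of the two-particle operator is already visible, on suitable short time windows, in a chaos whose order is small enough for its variance to be controlled.

We do not treat correlated noise, and we do not decide the single gain $\lambda=\lambda_c$ when the form is unbounded below there. The restriction to one dimension is essential (Remark \ref{dimension}).

\section{The Filtering Framework}

Let $\T=\R/\mathbb Z$; other circumferences reduce to this one by Brownian scaling. On $(\Omega,\mathcal F,\PP)$, let $X$ be a Brownian motion on $\T$ with $X_0$ uniformly distributed, and let $W$ be an independent $m$-dimensional Brownian motion. We write $(\mathcal F_t)$ for their usual filtration, $\ell_t^x$ for the jointly continuous local time of $X$, and $H^s$ for the $L^2$-Sobolev spaces. For a distribution $f$ on $\T$, put $f_\eps=e^{\eps\Delta/2}f$. The letter $C$ denotes constants that may change from line to line.

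For smooth $f$, let $S_t(f)=\int_0^tf(X_s)\,ds$. Writing $f=\bar f+\frac12F''$ with $\bar f$ constant, we have
\[
S_t(f)=\bar f\,t+F(X_t)-F(X_0)-\int_0^tF'(X_s)\,dX_s .
\]
The bracket of the stochastic integral at time $1$ is at most $\|F'\|_{L^2}^2\sup_x\ell^x_1$, which has all moments. The Burkholder--Davis--Gundy inequality and stationarity therefore give
\begin{equation}\label{Sbound}
\Big\|\sup_{t\le T}|S_t(f)|\Big\|_{L^p(\PP)}\le C_p(1+T)\|f\|_{H^{-1}},\qquad 1\le p<\infty .
\end{equation}
Thus $S(f)$ extends by continuity to every $f\in H^{-1}$. It is the ordinary integral when $f\in L^1$, and $S_t(\sigma)=\int\ell_t^x\,\sigma(dx)$ for a finite measure $\sigma$.

We fix $h\in H^{-1}(\T;\R^m)$ and define the observation by
\[
Y_t=\lambda S_t(h)+W_t .
\]
Let $(\cY_t)$ be the right-continuous, completed filtration of $Y$. The filter $\pi_t$ is the optional version of the conditional law of $X_t$ given $\cY_t$. The process $\pi_t(\varphi)$ is c\`adl\`ag for continuous $\varphi$; see \cite[Chapter 2]{bc}. To state the filtering equations we also need to apply $\pi$ to distributions.

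\begin{definition}\label{mean}
For $f\in H^{-1}$, we denote by $\pi(f)$ a $(\cY_t)$-predictable process, if there is one, such that $\E\int_0^t|\pi_r(f)|\,dr<\infty$ and
\[
\E\Big[\xi\int_s^t\pi_r(f)\,dr\Big]=\E\big[\xi\,(S_t(f)-S_s(f))\big]
\]
for all $s<t$ and all bounded $\cY_s$-measurable $\xi$.
\end{definition}

Such a process is unique up to $dt\otimes d\PP$-null sets. For $f\in L^1$ it exists and agrees with $\int f\,d\pi_t$.

For $\alpha\ge1$, we equip the real space $H^1(\T^d)$ with the inner product $(\cdot,\cdot)_\alpha$ whose norm is
\[
\|u\|_\alpha^2=\int_{\T^d}\big(\tfrac12|\nabla u|^2+\alpha u^2\big).
\]
For $\R^m$-valued distributions $f,g$ on $\T$, we write $f\otimes g$ for the scalar distribution $\sum_if^i(x)g^i(y)$ on $\T^2$.

\begin{definition}\label{stable}
A gain $\lambda\ge0$ is \emph{stable} if there is an $\alpha\ge1$ such that
\begin{equation}\label{form}
\lambda^2\langle h\otimes h,u^2\rangle\le\|u\|_\alpha^2\qquad\text{for all }u\in C^\infty(\T^2).
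\end{equation}
The stable gains form an interval containing $0$. Its supremum $\lambda_c\in[0,\infty]$ is the \emph{critical gain}.
\end{definition}

\subsection{Preliminary Results}

Let $X'$ be an independent copy of $X$, and put
\[
K_t^{\eps,\eta}=\int_0^th_\eps(X_s)\cdot h_\eta(X_s')\,ds,\qquad
R(t)=\int_\T h_{t/2}\,h_{t/2}^\top\,dx .
\]
The matrices $R(t)$ are positive semidefinite and decrease with $t$. Their Hilbert--Schmidt norms $|R(t)|$ therefore decrease as well.

\begin{lemma}\label{second}
Suppose that \eqref{form} holds with $\lambda>0$. Then
\begin{equation}\label{expbound}
\E\exp\big(\lambda^2K_t^{\eps,\eta}\big)\le e^{\alpha t}\qquad\text{for all }t,\eps,\eta>0 .
\end{equation}
Moreover $\int_0^1|R(s)|^2ds<\infty$, and $K_t^{\eps,\eta}$ converges in $L^2$ as $\eps,\eta\to0$.
\end{lemma}

\begin{proof}
The smooth function $V=h_\eps\otimes h_\eta$ is an average of translates of $h\otimes h$, so it too satisfies \eqref{form}. By the Feynman--Kac formula, the left side of \eqref{expbound} equals $\langle\one,e^{t(\Delta/2+\lambda^2V)}\one\rangle_{L^2}$, which is at most $e^{\alpha t}$.

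Every moment of $K_t^{\eps,\eps}$ is nonnegative, being the squared $L^2$ norm of a correlation function of $h_\eps(X)$. Expanding the exponential gives $\frac12\lambda^4\E(K_t^{\eps,\eps})^2\le e^{\alpha t}$. Also
\[
\E\big[K_t^{\eps,\eta}K_t^{\eps',\eta'}\big]
=2\int_0^t(t-s)\tr\big[R(s+\eps+\eps')R(s+\eta+\eta')\big]\,ds .
\]
Taking all four parameters equal and using monotone convergence, we see that $|R|^2$ is integrable at $0$. By dominated convergence the last display then has a limit as the four parameters tend to $0$, so $K_t^{\eps,\eta}$ is Cauchy in $L^2$.
\end{proof}

For a distribution $V$ on $\T^d$, define
\[
N_\alpha(V)=\sup_u\frac{|\langle V,u^2\rangle|}{\|u\|_\alpha^2},\qquad
b_\alpha(V)=\sup_u\frac{|\langle V,u\rangle|}{\|u\|_\alpha},
\]
with suprema over smooth $u\ne0$. Neither quantity increases when $\alpha$ increases, or when $V$ is replaced by an average of its translates. If $N_\alpha(V)<\infty$, the identity
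\[
(G_Vu,v)_\alpha=\langle V,uv\rangle
\]
defines a self-adjoint operator $G_V$ on $H^1$, depending on $\alpha$. Its norm is $N_\alpha(V)$, and $\|G_V\one\|_\alpha=b_\alpha(V)$.

For smooth $V$ we have $G_V=(\alpha-\frac12\Delta)^{-1}V$. Let $\mathbf X$ be a stationary Brownian motion on $\T^d$, and let $\zeta$ be an independent exponential time of mean $1/\alpha$. For smooth $V_1,\dots,V_k$, the Markov property gives Kac's formula
\begin{equation}\label{kac}
\alpha\,\E\int_{0<t_1<\dots<t_k<\zeta}\ \prod_{i=1}^kV_i(\mathbf X_{t_i})\,dt_1\cdots dt_k
=(G_{V_1}\cdots G_{V_k}\one,\one)_\alpha .
\end{equation}

\begin{lemma}\label{estimates}
Let $\alpha\ge1$.
\begin{enumerate}
\item[(i)] For smooth $w=w(x)$ and $v=v(x,y)$, we have $\|wv\|_\alpha\le C\alpha^{-1/4}\|w\|_\alpha\|v\|_\alpha$.
\item[(ii)] For $f\in H^{-1}$ and smooth $g$, we have $N_\alpha(f\otimes g)\le C\alpha^{-1/4}\|f\|_{H^{-1}}\|g\|_\infty$.
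\end{enumerate}
\end{lemma}

\begin{proof}
On $\T$ we have $\sup w^2\le\|w\|_{L^2}^2+2\|w\|_{L^2}\|w'\|_{L^2}$. Applying this on each horizontal line gives
\begin{equation}\label{trace}
\sup_x\int v(x,y)^2dy\le C\|v\|_{L^2}\|v\|_{H^1}\le C\alpha^{-1/2}\|v\|_\alpha^2 .
\end{equation}
In particular $\sup w^2\le C\alpha^{-1/2}\|w\|_\alpha^2$. Part (i) follows from
\[
\|wv\|_\alpha^2\le2(\sup w^2)\|v\|_\alpha^2+\iint w'(x)^2v(x,y)^2\,dx\,dy .
\]
For (ii), let $F(x)=\int u(x,y)^2g(y)\,dy$. The Cauchy--Schwarz inequality in $y$ and \eqref{trace} give $\|F\|_{H^1}\le C\alpha^{-1/4}\|g\|_\infty\|u\|_\alpha^2$, and $\langle f\otimes g,u^2\rangle=\langle f,F\rangle$.
\end{proof}

A large eigenvalue of $G_V$ affects the moments \eqref{kac} only if its eigenfunction is not almost orthogonal to $\one$. The next lemma shows that this can always be arranged by increasing $\alpha$, at almost no cost in the eigenvalue.

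\begin{lemma}[Choice of the time scale]\label{scale}
Let $V=f\otimes g\ne0$, with $f\in H^{-1}$ and $g$ smooth. For every $\theta>0$ and $\beta\ge1$ there is an $\alpha\ge\beta$ such that, for all even $n$,
\[
(G_V^n\one,\one)_\alpha\ge\alpha^{-2\theta}\Big(e^{-C_\theta\beta^{-\theta}}N_\beta(V)\Big)^n .
\]
The constant $C_\theta$ depends only on $\theta$.
\end{lemma}

\begin{proof}
If $f$ is smooth, then $G_V$ is compact by Rellich's theorem, and its quadratic form takes the same value at $u$ and at $|u|$. Both properties pass to general $f$ by Lemma \ref{estimates}(ii). Since $u$ and $|u|$ have the same norm, for each $\alpha$ there is a function $u_\alpha\ge0$ with
\[
\|u_\alpha\|_\alpha=1,\qquad G_Vu_\alpha=\pm N_\alpha(V)\,u_\alpha .
\]
Put $s_\alpha=(u_\alpha,\one)_\alpha=\alpha\|u_\alpha\|_{L^1}$. For even $n$, the spectral theorem gives
\begin{equation}\label{spectral}
(G_V^n\one,\one)_\alpha\ge s_\alpha^2\,N_\alpha(V)^n .
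\end{equation}

Nash's inequality \cite{nash} on $\T^2$ reads $\|u\|_{L^2}^2\le C\|u\|_{L^1}\|u\|_{H^1}$. Hence, with an absolute constant $C_0$,
\[
\|u_\alpha\|_{2\alpha}^2=1+\alpha\|u_\alpha\|_{L^2}^2\le1+C_0s_\alpha .
\]
Using $u_\alpha$ as a test function at the parameter $2\alpha$, we obtain
\begin{equation}\label{doubling}
N_{2\alpha}(V)\ge e^{-C_0s_\alpha}N_\alpha(V).
\end{equation}
Now $N_\beta(V)>0$, while $N_\alpha(V)\to0$ as $\alpha\to\infty$ by Lemma \ref{estimates}(ii). So $\sum_js_{2^j\beta}=\infty$, and there is a first $\alpha$ among $\beta,2\beta,4\beta,\dots$ for which $s_\alpha\ge\alpha^{-\theta}$. Applying \eqref{doubling} at the earlier values gives
\[
N_\alpha(V)\ge N_\beta(V)\exp\Big(-C_0\sum_{j\ge0}(2^j\beta)^{-\theta}\Big).
\]
Together with \eqref{spectral}, this proves the lemma.
\end{proof}

\section{Two Particular Cases}

\subsection{The sensor belongs to a Sobolev space}

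The borderline lies half a derivative below the finite-energy class $L^2$.

\begin{proposition}\label{sobolev}
If $h\in H^{-s}$ for some $s<\frac12$, and in particular if $h\in L^p$ for some $p>1$, then $\lambda_c=\infty$. If $h\notin H^{-s}$ for some $s>\frac12$, or if $h$ is a Dirac mass, then $\lambda_c=0$.
\end{proposition}

\begin{proof}
For the first assertion we may take $0<s<\frac12$. Comparing Fourier weights shows that $h\otimes h\in H^{-2s}(\T^2)$. The Sobolev product rule in dimension two and interpolation give, for every $\delta>0$,
\[
\|u^2\|_{H^{2s}}\le C\|u\|_{H^{s+1/2}}^2\le\delta\|\nabla u\|_{L^2}^2+C_\delta\|u\|_{L^2}^2 .
\]
So every gain is stable. For $1<p\le2$, we have $L^p(\T)\subset H^{1/2-1/p}$.

Conversely, suppose that $\lambda_c>0$. By Lemma \ref{second}, $|R|^2$ is integrable at $0$. This excludes a Dirac mass, for which $R(t)$ is of order $t^{-1/2}$. Since $|R|$ decreases, it also gives $\tr R(t)\le Ct^{-1/2}$ for $t\le1$. For $s>\frac12$ it follows that $\|h\|_{H^{-s}}^2\le C\int_0^1t^{s-1}\tr R(t)\,dt<\infty$.
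\end{proof}

\subsection{The sensor is barely integrable}

Let $m=1$ and
\begin{equation}\label{example}
h(x)=\frac1{|x|\,(\log(1/|x|))^{3/2}},\qquad0<|x|\le\tfrac12 .
\end{equation}
This function is integrable but not square-integrable. By the occupation formula, the energy \eqref{energy} becomes infinite immediately after $X$ first visits $0$.

\begin{proposition}\label{hardy}
For the sensor \eqref{example}, a gain $\lambda$ is stable if and only if $\lambda\le\sqrt\pi/8$.
\end{proposition}

\begin{proof}
Write $(x,y)=e^{-r}(\cos\vartheta,\sin\vartheta)$ on a small disc $B=\{r>r_0\}$. In these coordinates
\[
\int_B|\nabla u|^2=\iint(u_r^2+u_\vartheta^2)\,dr\,d\vartheta .
\]
Let $w(r)\,dr$ be the radial marginal of the measure $V=h(x)h(y)\,dx\,dy$. On the octant $0<\vartheta<\pi/4$, substitute $v=-\log\tan\vartheta$ and write $a=-\log\cos\vartheta\in[0,1]$. This gives
\[
w(r)=8\int_0^\infty\frac{dv}{(r+a)^{3/2}(r+a+v)^{3/2}},
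\qquad\text{so}\qquad
\frac{16}{(r+1)^2}\le w(r)\le\frac{16}{r^2}.
\]

Suppose that $\lambda^2>\pi/64$. The constant $4$ in Hardy's inequality is sharp, so there is a $\phi\in C_c^\infty(0,\infty)$ with $16\lambda^2\int\phi^2r^{-2}\,dr>\pi\int\phi'^2\,dr$. For $u=\phi(r/L)$ with $L$ large, and some $c>0$,
\[
\lambda^2\int u^2\,dV-\frac12\int|\nabla u|^2\ge\frac cL,\qquad\int u^2\le Ce^{-cL}.
\]
Hence $\lambda$ is not stable.

It remains to treat $\lambda^2=\pi/64$. Let $u$ be smooth and let $\phi(r)$ be its angular mean. Then
\[
u^2\le(1+r^{-1})\phi^2+(1+r)(u-\phi)^2,\qquad(u-\phi)^2\le2\pi\int u_\vartheta^2\,d\vartheta .
\]
Also $r^{-2}(1+r^{-1})\le(r-1)^{-2}$, and integration by parts gives Hardy's inequality in the form
\[
\int_{r_0}^\infty\frac{\phi^2}{(r-1)^2}\,dr\le4\int_{r_0}^\infty\phi'^2\,dr+\frac{2\phi(r_0)^2}{r_0-1}.
\]
For a large fixed $r_0$ we conclude that
\[
\frac\pi{64}\int_Bu^2\,dV
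\le\pi\int_{r_0}^\infty\phi'^2\,dr+\frac C{r_0}\iint u_\vartheta^2\,dr\,d\vartheta+\phi(r_0)^2
\le\frac12\int_B|\nabla u|^2+\phi(r_0)^2 .
\]
On $B^c$ we have $h(x)h(y)\le C(h(x)+h(y))$. Extend $u|_{B^c}$ to $\T^2$ by an operator that is bounded on both $L^2$ and $H^1$. Then \eqref{trace} and the corresponding trace inequality on $\partial B$ give
\[
\int_{B^c}u^2\,dV+\phi(r_0)^2\le C\|u\|_{L^2(B^c)}\|u\|_{H^1(B^c)}
\le\frac12\int_{B^c}|\nabla u|^2+\alpha\int u^2
\]
for large $\alpha$. Adding the last two displays yields \eqref{form}.
\end{proof}

\section{The Change of Probability Measure at Stable Gains}

We return to a general $h\in H^{-1}$. Let $\gamma$ be Wiener measure on $\R^m$-valued paths $y$, and let $Y^\eps=\lambda S(h_\eps)+W$. For bounded Borel $\varphi$, put
\[
\rho_t^\eps(\varphi)(y)=\E\Big[\varphi(X_t)\exp\Big(\lambda\int_0^th_\eps(X_s)\cdot dy_s-\frac{\lambda^2}2\int_0^t|h_\eps(X_s)|^2ds\Big)\Big].
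\]
By the Cameron--Martin formula, this is the $\gamma$-density of $\Gamma\mapsto\E[\varphi(X_t);\,Y^\eps\in\Gamma]$ on paths up to time $t$. Integrating over $y$ gives
\begin{equation}\label{replica}
\int\rho_t^\eps(\varphi)\,\rho_t^\eta(\varphi)\,d\gamma
=\E\big[\varphi(X_t)\varphi(X_t')\exp(\lambda^2K_t^{\eps,\eta})\big].
\end{equation}

\begin{theorem}\label{below}
Let $\lambda$ be stable, with $\alpha$ as in \eqref{form}, and let $t>0$. Then $\rho_t^\eps(\varphi)$ converges weakly in $L^2(\gamma)$ to a limit $\rho_t(\varphi)$. The law of $(Y_s)_{s\le t}$ is equivalent to Wiener measure, with density $\rho_t(\one)$, and
\[
\int\rho_t(\one)^2\,d\gamma\le e^{\alpha t},\qquad
\pi_t(\varphi)=\frac{\rho_t(\varphi)(Y)}{\rho_t(\one)(Y)}\quad\text{a.s.}
\]
If $\lambda<\lambda_c$, the convergence is strong.
\end{theorem}

\begin{proof}
By \eqref{replica} and \eqref{expbound}, $\|\rho_t^\eps(\varphi)\|_{L^2(\gamma)}^2\le\|\varphi\|_\infty^2e^{\alpha t}$. If $F$ is a bounded continuous function of the path up to time $t$, then \eqref{Sbound} gives
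\[
\int F\rho_t^\eps(\varphi)\,d\gamma=\E[F(Y^\eps)\varphi(X_t)]\longrightarrow\E[F(Y)\varphi(X_t)].
\]
So the weak limit exists, obeys the same bound, and is the density of $\Gamma\mapsto\E[\varphi(X_t);\,Y\in\Gamma]$.

Since $W$ is independent of $X$, the law of $Y$ is quasi-invariant under Cameron--Martin shifts. The set $\{\rho_t(\one)>0\}$ is therefore invariant under each such shift, up to a $\gamma$-null set. A set with this property has measure $0$ or $1$ \cite[Section 2.5]{bogachev}, and equivalence follows. In particular, $\cY_t$ is the completion of $\sigma(Y_s:s\le t)$, as it is for a Brownian motion. The formula for $\pi_t$ is now Bayes' rule.

If $\lambda<\lambda_c$, apply \eqref{expbound} at a larger stable gain. This shows that the variables on the right of \eqref{replica} are uniformly integrable. They converge in probability by Lemma \ref{second}. Thus \eqref{replica} has a limit as $\eps,\eta\to0$, and $\rho_t^\eps(\varphi)$ is Cauchy in $L^2(\gamma)$.
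\end{proof}

At a stable gain there is thus a measure $\tilde\PP$ on each $\cY_t$, equivalent to $\PP$, under which $Y$ is a Brownian motion. Unlike the reference measure of \cite{ccc}, it is defined only on the observation filtration.

\section{Singularity Above the Critical Gain}

In the two lemmas of this section we absorb the gain into $h$, so that $Y=S(h)+W$. Let $X^1=X$, and let $X^2,X^3$ be copies of $X$ such that $X^1,X^2,X^3,W$ are independent. Define the Hermite polynomials $p_n$ by
\[
\sum_{n\ge0}z^np_n(x,v)=\exp\big(zx-\tfrac12z^2v\big).
\]
Fix $g=h_\eps$ for some $\eps>0$, and an even integer $n\ge2$. For a deterministic continuous path $y$ with $y_0=0$, put
\[
Q_t(y)=\E\Big[p_n\Big(g(X_t^2)\cdot y_t-\int_0^ty_s\cdot dg(X_s^2),\ \int_0^t|g(X_s^2)|^2ds\Big)\Big].
\]
This is the $n$th Wiener chaos of the likelihood ratio for the sensor $g$. Following Clark \cite{clark}, we have integrated by parts so that it is defined for every path. With $\|\cdot\|$ the supremum norm on $[0,t]$, we have $|Q_t(0)|\le C(1+t)^n$ and
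\begin{equation}\label{Qlip}
|Q_t(y)-Q_t(y')|\le C(1+t)^n(1+\|y\|+\|y'\|)^{n-1}\|y-y'\|,
\end{equation}
where $C$ depends on $g$ and $n$. Note that $\E Q_t(W)=0$. Define
\[
\psi_t(X_0)=\E[Q_t(Y)\mid X_0],\qquad M(t)=\E Q_t(Y),\qquad D(t)=\E Q_t(Y)^2+\E Q_t(W)^2 .
\]

\begin{lemma}\label{moments}
We have $\psi_t\ge0$. Suppose that $\alpha,A\ge1$, $N_\alpha(h\otimes g)\le A$ and $b_\alpha(h\otimes g)\le b$. If $\zeta$ is exponential with mean $1/\alpha$, then
\begin{align}
\alpha\,\E M(\zeta)&=(G_{h\otimes g}^n\one,\one)_\alpha,\label{meanQ}\\
\alpha\,\E D(\zeta)&\le2A^nb^2+C(3A)^{2n}b^3\alpha^{-1/4},\label{varQ}
\end{align}
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
On $\T^3$, let $V_{12}=h(x_1)\cdot g(x_2)$, $V_{13}=h(x_1)\cdot g(x_3)$ and $V_{23}=g(x_2)\cdot g(x_3)$. For a letter $e\in\{12,13,23\}$, write $G_e=G_{V_e}$.

\emph{Step 1: exact formulas.} For the moment keep $g$ fixed and replace $h$ by a smooth function. Put $K_e=\int_0^tV_e(X_s^1,X_s^2,X_s^3)\,ds$. Given the three signals, the variables $\int_0^tg(X^i)\cdot dY$, $i=2,3$, are jointly Gaussian. Their means are $K_{1i}$, their variances are $\int_0^t|g(X^i)|^2ds$, and their covariance is $K_{23}$. The conditional mean of the product of their Hermite generating functions is therefore $\exp(zK_{12}+z'K_{13}+zz'K_{23})$. Comparing coefficients, we get
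\[
\psi_t(X_0)=\frac{\E[K_{12}^n\mid X_0]}{n!},\qquad
\E Q_t(W)^2=\frac{\E K_{23}^n}{n!},\qquad
\E Q_t(Y)^2=\sum_{j=0}^n\frac{\E[K_{12}^jK_{13}^jK_{23}^{n-j}]}{j!\,j!\,(n-j)!}.
\]
As $n$ is even, $\psi_t\ge0$. Ordering the time variables and using \eqref{kac}, we obtain \eqref{meanQ} and
\begin{equation}\label{words}
\alpha\,\E D(\zeta)=2(G_{23}^n\one,\one)_\alpha+\sum(G_{e_1}\cdots G_{e_k}\one,\one)_\alpha .
\end{equation}
The sum runs over the words that, for some $1\le j\le n$, contain each of $12$ and $13$ exactly $j$ times and contain $23$ exactly $n-j$ times.

Now let the smooth function tend to $h$ in $H^{-1}$. The probabilistic quantities converge by \eqref{Sbound} and \eqref{Qlip}, and the operators converge in norm by Lemma \ref{estimates}(ii). So the inequality $\psi_t\ge0$ and the identities \eqref{meanQ} and \eqref{words} hold for $h$ itself.

\emph{Step 2: operator bounds.} The function $g\otimes g$ is an average of translates of $h\otimes g$, so it obeys the same two bounds. Integrating over the unused coordinate, we find that
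\[
\|G_e\|\le A,\qquad\|G_e\one\|_\alpha\le b\qquad\text{for each }e .
\]
The first term of \eqref{words} is thus at most $2A^{n-2}b^2$.

Next let $e'\ne e$, and let $u$ depend only on the two coordinates in $e$. We claim that
\begin{equation}\label{gain}
\|G_{e'}u\|_\alpha\le Cb\,\alpha^{-1/4}\|u\|_\alpha .
\end{equation}
We may take $u$ smooth. Let $v$ be smooth on $\T^3$. Freeze the coordinate that is not in $e'$ at a value $z$, and call the resulting sections $u^z$ and $v^z$. Then $u^z$ depends on only one variable, so Lemma \ref{estimates}(i) gives
\[
|(G_{e'}u,v)_\alpha|\le b\int\|u^zv^z\|_\alpha\,dz
\le Cb\,\alpha^{-1/4}\int\|u^z\|_\alpha\|v^z\|_\alpha\,dz
\le Cb\,\alpha^{-1/4}\|u\|_\alpha\|v\|_\alpha .
\]
This proves \eqref{gain}.

\emph{Step 3: summation.} Take a word in \eqref{words}, and let $i$ be the last index with $e_i\ne e_k$. Then $i\ge2$, because the word either uses all three letters or uses two letters $n\ge2$ times each. The function $G_{e_k}^{k-i}\one$ depends only on the coordinates in $e_k$, so \eqref{gain} applies to the factor $G_{e_i}$. Hence
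\[
|(G_{e_1}\cdots G_{e_k}\one,\one)_\alpha|
=|(G_{e_2}\cdots G_{e_k}\one,G_{e_1}\one)_\alpha|\le CA^{k-3}b^3\alpha^{-1/4}.
\]
Since $k\le2n$, there are at most $2\cdot3^{2n}$ words, and \eqref{varQ} follows.
\end{proof}

The ratio $M(t)^2/(tD(t))$ measures the signal-to-noise ratio obtained by adding the statistic over $1/t$ consecutive windows of length $t$.

\begin{lemma}\label{power}
If $\lambda_c<1$, then $M(t)^2/(tD(t))$ can be made arbitrarily large by a suitable choice of $\eps$, $n$ and $t$.
\end{lemma}

\begin{proof}
Suppose instead that $M(t)^2\le\Lambda\,tD(t)$ for all choices, with $\Lambda<\infty$. By the Cauchy--Schwarz inequality, $(\E M(\zeta))^2\le\Lambda\,\E\zeta\,\E D(\zeta)$. That is,
\begin{equation}\label{contra}
\big(\alpha\,\E M(\zeta)\big)^2\le\Lambda\,\alpha\,\E D(\zeta)\qquad\text{for all }\eps,\ n,\ \alpha .
\end{equation}

Fix $A>1$ with $A^{-1/2}>\lambda_c$, and let $\beta$ be large. By Lemma \ref{estimates}(ii), the function $\eps\mapsto N_\beta(h\otimes h_\eps)$ is continuous on $(0,1]$ and is smaller than $A$ at $\eps=1$. Since $A^{-1/2}$ is not stable, some smooth $u$ satisfies $\langle h\otimes h,u^2\rangle>A\|u\|_\beta^2$. So the function exceeds $A$ for small $\eps$, and we can choose $g=h_{\eps(\beta)}$ with
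\[
N_\beta(h\otimes g)=A .
\]
Put $b=b(\beta)=b_\beta(h\otimes g)$. Lemma \ref{moments} applies with these $A$ and $b$ for every $\alpha\ge\beta$. In what follows, constants may depend on $A$ and $\Lambda$ but not on $\beta$.

First take $n=2$ and $\alpha=\beta$. Then \eqref{meanQ} equals $b^2$, and \eqref{contra} gives $b^4\le C(b^2+b^3)$. Thus $b(\beta)$ is bounded.

Next put $c=\log A/(8\log(3A))$, and take the $\alpha\ge\beta$ given by Lemma \ref{scale} with $V=h\otimes g$ and $\theta=c/16$. Let $n$ be the largest even integer with $(3A)^{2n}\le\alpha^{1/4}$. Then $A^n\ge A^{-2}\alpha^c$. For large $\beta$ we have $n\ge2$ and $\exp(-C_\theta\beta^{-\theta})\ge A^{-1/4}$. Lemmas \ref{scale} and \ref{moments} now give
\[
\alpha\,\E M(\zeta)\ge\alpha^{-c/8}A^{3n/4},\qquad\alpha\,\E D(\zeta)\le CA^n .
\]
By \eqref{contra}, $A^{n/2}\le C\alpha^{c/4}$, and hence $\alpha^{c/4}\le C$. This is false for large $\beta$.
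\end{proof}

\begin{theorem}\label{above}
Let $\lambda>\lambda_c$. There is a probability measure $\sigma$ on $\T$ with the following property. For each $T>0$ there are continuous functionals $U_k$ of paths on $[0,T]$ such that
\[
U_k(W)\longrightarrow0,\qquad U_k(Y)\longrightarrow S_T(\sigma)=\int\ell_T^x\,\sigma(dx)\qquad\text{in }L^2(\PP).
\]
Consequently $S(\sigma)$ is $(\cY_t)$-adapted. On the event $\{S_T(\sigma)>0\}$, which has positive probability, the law of $(Y_t)_{t\le T}$ is singular with respect to Wiener measure.
\end{theorem}

\begin{proof}
Apply Lemma \ref{power} to the sensor $\lambda h$. We obtain a sequence of choices of $(\eps,n,t)$, indexed by $k$, along which
\[
\delta:=tD(t)/M(t)^2\longrightarrow0 .
\]
We omit the index $k$ where possible. Since $M(t)^2\le\|\psi_t\|_{L^2}^2\le D(t)$, the probability density $\phi=\psi_t/M(t)$ satisfies $t\le t\|\phi\|_{L^2}^2\le\delta$. After passing to a subsequence, $\phi\,dx$ converges weakly to a probability measure $\sigma$.

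Let $J=\lfloor T/t\rfloor$, and define
\[
U_k(y)=\frac t{M(t)}\sum_{j=0}^{J-1}Q_t(y_{jt+\cdot}-y_{jt}),\qquad
\Sigma_k(f)=t\sum_{j=0}^{J-1}f(X_{jt}).
\]
For $y=W$, the summands are independent and centred, so $\E U_k(W)^2\le T\delta$. For $y=Y$, the $j$th summand is $\mathcal F_{(j+1)t}$-measurable and has the law of $Q_t(Y)$. Its conditional mean given $\mathcal F_{jt}$ is $\psi_t(X_{jt})$. Orthogonality of martingale differences gives
\[
\E\big(U_k(Y)-\Sigma_k(\phi)\big)^2\le T\delta .
\]

It remains to find the limit of $\Sigma_k(\phi)$. If $f\in L^2$ has mean zero and Fourier coefficients $\hat f_l$, then
\[
\E\,\Sigma_k(f)^2=t^2\sum_{l\ne0}|\hat f_l|^2\sum_{i,j<J}e^{-2\pi^2l^2|i-j|t}
\le T\sum_{l\ne0}|\hat f_l|^2\Big(t+\frac1{\pi^2l^2}\Big).
\]
Let $\Pi_L$ be the projection onto the frequencies $|l|\le L$. Since $|\hat\phi_l|\le1$, we obtain
\[
\E\,\Sigma_k(\phi-\Pi_L\phi)^2\le T(\delta+1/L).
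\]
For fixed $L$, we have $\Pi_L\phi\to\Pi_L\sigma$ uniformly and $t\to0$. The Riemann sums $\Sigma_k(\Pi_L\phi)$ therefore converge boundedly to $S_T(\Pi_L\sigma)$. Finally, $S_T(\Pi_L\sigma)\to S_T(\sigma)$ in $L^2$ as $L\to\infty$, by \eqref{Sbound}. Hence $U_k(Y)\to S_T(\sigma)$ in $L^2$.

Along a further subsequence both limits hold almost surely. The set $\{y:U_k(y)\to0\}$ then has Wiener measure one, and $Y$ almost surely lies outside it on $\{S_T(\sigma)>0\}$. This event has positive probability because $\E S_T(\sigma)=T$.
\end{proof}

By Theorems \ref{below} and \ref{above}, at every gain other than $\lambda_c$, a likelihood ratio that exists at all is square-integrable. Its existence depends only on the null sets of the signal, which allows us to transfer the criterion to other diffusions.

\begin{corollary}\label{line}
Let $d\xi_t=\mu(\xi_t)\,dt+a(\xi_t)\,dB_t$ be a non-explosive diffusion on $\R$, independent of $W$, whose initial law is equivalent to Lebesgue measure. Assume that $\mu$ is Borel and locally bounded, and that $a$ is positive and $C^1$. Let $h\in L^1_{\rm loc}(\R;\R^m)$ be locally square-integrable outside a compact set, and let $I$ be a compact interval containing that set in its interior. Put $\Phi(x)=\int_0^xdz/a(z)$. Let $\lambda_c$ be the critical gain of $\tilde h=(h1_I)\circ\Phi^{-1}$, extended by zero, with $C_c^\infty(\R^2)$ as the class of test functions in \eqref{form}.

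Then, on every interval $[0,T]$, the law of $\lambda\int_0^\cdot h(\xi_s)\,ds+W$ is equivalent to Wiener measure if $\lambda<\lambda_c$, and is not absolutely continuous if $\lambda>\lambda_c$.
\end{corollary}

\begin{proof}
The sensor $h1_{I^c}$ has almost surely finite energy. By the Cameron--Martin theorem, applied conditionally on $\xi$, removing it does not change the null sets of the observation law. So we may assume that $h=h1_I$.

Multiplication by a fixed smooth cutoff with values in $[0,1]$ increases $\|u\|_\alpha$ by a factor of at most $1+C\alpha^{-1/2}$. Hence $\tilde h$ has the same critical gain on the line as on any circle longer than $\Phi(I)$.

The process $\Phi(\xi)$ has unit diffusion coefficient and locally bounded drift. Let $I'\subset\Phi(\R)$ be a compact interval containing $\Phi(I)$ in its interior, and regard it also as an arc of a long circle. Restricted to paths that stay in $I'$ up to time $T$, the law of $\Phi(\xi)$ and that of stationary Brownian motion on the circle are equivalent, by Girsanov's theorem.

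If $\lambda<\lambda_c$, Theorem \ref{below} gives absolute continuity on each such event, and these events exhaust $\Omega$. Equivalence follows from the zero--one law used in that theorem.

If $\lambda>\lambda_c$, apply Theorem \ref{above} on the circle and take $x$ in the support of $\sigma$. With positive probability the signal stays in any prescribed neighbourhood of $x$ and has $\ell_T^x>0$. On this event $S_T(\sigma)>0$, so the observation law is singular there. This forces $x\in\Phi(I)$, since the sensor vanishes elsewhere. The neighbourhood can therefore be taken inside $I'$, and the singularity transfers to $\xi$.
\end{proof}

\begin{remark}\label{dimension}
The criterion fails for a Brownian signal on $\T^2$. Take $h(x)=|x|^{-3/2}$. The signal avoids the origin, so \eqref{energy} holds and the observation law is equivalent to Wiener measure at every gain. Yet test functions concentrated near the origin of $\T^4$ show that no positive gain is stable.
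\end{remark}

\section{The Filtering Equations}

At a stable gain we evaluate $\rho_t(\varphi)$ at $Y$, and write $\tilde\E$ for expectation under $\tilde\PP$.

\begin{theorem}\label{equations}
Let $\lambda>0$ be stable and let $\varphi\in C^\infty(\T)$. Then $\pi(\varphi h)$ exists in the sense of Definition \ref{mean}. With $\rho_t(\varphi h)=\rho_t(\one)\pi_t(\varphi h)$, we have the Zakai equation
\begin{equation}\label{zakai}
\rho_t(\varphi)=\pi_0(\varphi)+\frac12\int_0^t\rho_s(\varphi'')\,ds+\lambda\int_0^t\rho_s(\varphi h)\cdot dY_s
\end{equation}
and the Kushner--Stratonovich equation
\begin{equation}\label{KS}
\begin{split}
\pi_t(\varphi)={}&\pi_0(\varphi)+\frac12\int_0^t\pi_s(\varphi'')\,ds\\
&+\lambda\int_0^t\big(\pi_s(\varphi h)-\pi_s(\varphi)\pi_s(h)\big)\cdot\big(dY_s-\lambda\pi_s(h)\,ds\big).
\end{split}
\end{equation}
Moreover $\lambda^2\,\E\int_0^t|\pi_s(h)|^2ds\le2\alpha t$, with $\alpha$ as in \eqref{form}.
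\end{theorem}

\begin{proof}
For the smooth sensor $h_\eps$, the classical Zakai equation \cite{bc,ccc} says that, $\gamma$-almost surely,
\[
\rho_t^\eps(\varphi)-\pi_0(\varphi)-\frac12\int_0^t\rho_s^\eps(\varphi'')\,ds
=\lambda\int_0^t\rho_s^\eps(\varphi h_\eps)\cdot dy_s .
\]
By Theorem \ref{below} and the uniform bound in its proof, the left side converges weakly in $L^2(\gamma)$ for each $t$. By the It\^o isometry, the integrands $\rho^\eps(\varphi h_\eps)$ converge weakly in $L^2(ds\otimes d\gamma)$, on bounded intervals, to a predictable process $\kappa$. Equation \eqref{zakai} then holds with $\kappa$ in place of $\rho(\varphi h)$.

To identify $\kappa$, let $s<t$ and let $F$ be a bounded continuous function of the path up to time $s$. Since $\varphi h_\eps\to\varphi h$ in $H^{-1}$,
\begin{align*}
\tilde\E\Big[F(Y)\int_s^t\kappa_r\,dr\Big]
&=\lim_{\eps\to0}\E\big[F(Y^\eps)\big(S_t(\varphi h_\eps)-S_s(\varphi h_\eps)\big)\big]\\
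&=\E\big[F(Y)\big(S_t(\varphi h)-S_s(\varphi h)\big)\big].
\end{align*}
A monotone class argument extends the identity between the outer terms to all bounded $\cY_s$-measurable variables. The density process $\rho(\one)$ is a strictly positive continuous $\tilde\PP$-martingale. So $\kappa/\rho(\one)$ satisfies Definition \ref{mean}, which proves \eqref{zakai}. It\^o's formula for $\rho(\varphi)/\rho(\one)$ gives \eqref{KS}.

Finally, $Z=\rho(\one)$ is the stochastic exponential of $\lambda\int\pi(h)\cdot dY$, and it is a square-integrable $\tilde\PP$-martingale. The $Z\log Z$ lemma of \cite{ccc} gives the equality below, and Jensen's inequality under $\PP$ gives the first inequality:
\[
\frac{\lambda^2}2\,\tilde\E\int_0^tZ_s|\pi_s(h)|^2ds=\tilde\E[Z_t\log Z_t]\le\log\tilde\E Z_t^2\le\alpha t .
\]
The left side equals $\frac12\lambda^2\,\E\int_0^t|\pi_s(h)|^2ds$.
\end{proof}

So the filtered sensor has finite mean energy even when the sensor itself has infinite energy. Above the critical gain one might hope to recover \eqref{KS} by the innovations method, which uses no reference measure. The next theorem shows that the equation itself can be false. We identify $\T$ with $[0,1)$ and let $\tau$ be the first time at which $X$ hits $0$.

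\begin{theorem}\label{jump}
Suppose that $h\in L^1$, that $\int_0^1x(1-x)|h(x)|^2dx<\infty$, and that $\lambda>\lambda_c$. Then the local time $\ell^0$ is $(\cY_t)$-adapted, and the filter almost surely jumps at $\tau$. In particular, \eqref{KS} fails for $\varphi(x)=\sin^2(\pi x)$.
\end{theorem}

\begin{proof}
We have $\E\ell_\tau^x=x(1-x)$, so $\int_0^\tau|h(X_s)|^2ds<\infty$ almost surely. Put
\[
\bar Y_t=\lambda S_{t\wedge\tau}(h)+W_t,
\]
and let $(\bar\cY_t)$ be its usual filtration. Conditionally on $X$, the law of $\bar Y$ on any bounded interval is equivalent to Wiener measure.

Take $\sigma$ and $U_k$ from Theorem \ref{above}. Then $U_k(\bar Y)\to0$ in probability, and $U_k(\bar Y)=U_k(Y)$ on $\{\tau>T\}$. Hence $S_T(\sigma)=0$ almost surely on $\{\tau>T\}$, for every $T$. It follows that
\[
0=\E S_\tau(\sigma)=\int x(1-x)\,\sigma(dx),
\]
so $\sigma=\delta_0$. Thus $\ell^0$ is $(\cY_t)$-adapted, and $\tau=\inf\{t:\ell_t^0>0\}$ is a $(\cY_t)$-stopping time. Since $\pi(\varphi)$ is an optional projection, $\pi_\tau(\varphi)=\E[\varphi(X_\tau)\mid\cY_\tau]=0$.

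We now bound the left limit. Let $\chi(x)=\sin(\pi x)$ on $[0,1)$. The process $e^{\pi^2t/2}\chi(X_t)1_{\{t<\tau\}}$ is an $(\mathcal F_t)$-martingale, so
\[
L_t=e^{\pi^2t/2}\,\E\big[\chi(X_t)1_{\{t<\tau\}}\mid\bar\cY_t\big]
\]
is a $(\bar\cY_t)$-martingale. The conditional equivalence noted above implies that $L_t>0$ almost surely for each $t$. The c\`adl\`ag version of $L$ is therefore almost surely bounded away from zero on bounded intervals.

On the event $\{t<\tau\}$, which belongs to $\cY_t$, the paths $Y$ and $\bar Y$ agree until strictly after time $t$. So $\cY_t$ and $\bar\cY_t$ have the same trace on this event, and on it
\[
\pi_t(\chi)=\frac{\E[\chi(X_t)1_{\{t<\tau\}}\mid\bar\cY_t]}{\PP(t<\tau\mid\bar\cY_t)}\ge e^{-\pi^2t/2}L_t\quad\text{a.s.}
\]
Let $t$ increase to $\tau$ through the rationals. Since $\pi_t(\varphi)\ge\pi_t(\chi)^2$, we get $\pi_{\tau-}(\varphi)>0=\pi_\tau(\varphi)$. The right side of \eqref{KS} is continuous whenever it is defined, so that equation cannot hold.
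\end{proof}

\begin{corollary}\label{transition}
For the sensor \eqref{example}, the Kushner--Stratonovich equation holds for all smooth $\varphi$ if and only if $\lambda\le\sqrt\pi/8$.
\end{corollary}

\begin{proof}
This sensor satisfies both integrability conditions of Theorem \ref{jump}. Combine that theorem with Proposition \ref{hardy} and Theorem \ref{equations}.
\end{proof}

\begin{remark}
In this example $\E\int_0^t|h(X_s)|\,ds<\infty$. The innovation $Y-\lambda\int_0^\cdot\pi_s(h)\,ds$ is therefore a $(\cY_t)$-Brownian motion at every gain. For $\lambda>\sqrt\pi/8$, however, $\pi(\varphi)-\frac12\int_0^\cdot\pi_s(\varphi'')\,ds$ is a discontinuous $(\cY_t)$-martingale, with $\varphi$ as in Theorem \ref{jump}. So the martingale representation on which the innovations method of \cite{fkk} rests fails at the same gain as the change of measure.
\end{remark}

\end{document}
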